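# Calibrated Betting for Misspecified Regression: Exact Approximation Factors in Every $L_p$ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression with $M$ candidate predictors, none of which need be correct, when error is the $L_p(P_X)$ distance to the conditional mean. The best factor by which a learner can compete with the best candidate is known to be $1$ for $p=2$, and $3$ for proper learners when $p=1$. We determine this factor for every $p\in[1,\infty)$, every $M\ge2$, and every norm on a finite-dimensional response space. For improper learners it is the norm of the operator that centers a random vector. For proper learners it is the largest norm of an operator that cyclically shifts the means of at most $M$ random vectors. One procedure attains both factors. Its remainder is dimension-free, adapts to the noise, and is minimax optimal apart from a $\log\log n$ term added to $\log M$. For real responses and every $p\notin\{1,2\}$, two candidates are not the hardest case for proper learning. At $p=4/3$ and $p=4$, the proper factor is $(1+\sqrt2)^{1/2}$ for two candidates and $6^{1/4}$ over all finite classes.

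## 1 Introduction

A basic task in statistical learning is to select one of several fitted predictors, or to combine them, using fresh data. We consider a covariate $X$ and a bounded response $Y$, and we score a predictor $f$ by
$$
\varepsilon_p(f):=\bigl(\mathbb E|f(X)-\eta(X)|^p\bigr)^{1/p},\qquad \eta(x):=\mathbb E[Y\mid X=x].
$$
The exponent sets the weight given to rare, large errors. The response may be a vector, as in multiclass probability estimation, and then $|\cdot|$ may be any norm.

**Approximation factors.** For a class $\mathcal F$, let $\varepsilon_*:=\inf_{f\in\mathcal F}\varepsilon_p(f)$. We want a high-probability guarantee
$$
\varepsilon_p(\hat f)\le A\,\varepsilon_*+r_n, \tag{1}
$$
where $r_n\to0$ uniformly over distributions. For $p=2$, the theory of aggregation gives $A=1$ (Nemirovski, 2000; Tsybakov, 2003). For $p=1$, the best factor for a learner that returns a member of $\mathcal F$ is $3$ (Li, Han and Jun, 2026). For general $p$, Goldenshluger (2009) obtains the leading constant $3$ in Gaussian white noise. To our knowledge, the optimal factor has not been identified for any exponent other than $1$ and $2$. We therefore ask:

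> *What is the smallest factor in (1) for a given exponent and norm? How does it depend on properness and on the number of candidates? Can it be attained with a sample size logarithmic in $|\mathcal F|$?*

**Why existing methods do not answer these questions.** For $p\ne2$, minimizing the observable loss $|Y-f(X)|^p$ does not target the mean, and least squares has no finite factor. Pairwise tests do give a finite factor. Their analysis ends with a triangle inequality, however, and this gives $3$ even at $p=2$.

**Calibrate, then select.** We start from two sharp moment inequalities and use convex duality to turn them into pointwise inequalities. Each has one extra term, which is linear in the residual of an auxiliary forecast. We treat these terms as bets and construct a forecast against which no bet gains much. The average forecast is our improper output. Our proper output is a candidate that wins or ties all its comparisons, where the comparisons are made relative to the forecast.

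**Our results.** We define two geometric constants, $C_p$ and $K_{p,M}$. Theorem 3 attains the factor $C_p$ improperly and the factor $K_{p,M}$ properly. In the worst case, its remainder has order
$$
\Bigl(\frac{\log(M/\delta)+\log\log(4n)}{n}\Bigr)^{1/\max\{p,2\}},
$$
whatever the dimension and the norm. Theorem 7 shows that neither factor can be lowered, however slowly the remainder vanishes. For real responses, Theorem 6 gives finite-dimensional formulas, including these values.

| $p$ | Improper | Proper, two candidates | Proper, all finite classes |
|---|---|---|---|
| $1$ | $2$ | $3$ | $3$ |
| $4/3$ and $4$ | $(1+2/\sqrt3)^{1/4}\approx1.212$ | $(1+\sqrt2)^{1/2}\approx1.554$ | $6^{1/4}\approx1.565$ |
| $2$ | $1$ | $1$ | $1$ |

The factor $1$ is achievable only when $p=2$ and the norm is Euclidean. In every other case, improper learners achieve a strictly smaller factor than proper ones.

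**Paper organization.** Section 2 sets up the problem and defines the constants. Section 3 explains what existing rules miss. Section 4 gives the algorithm, its guarantee and the values of the constants. Section 5 states the matching lower bounds, and Section 6 treats infinite classes. Appendix A discusses related work, and the other appendices contain the deferred proofs.

## 2 Problem setting and approximation constants

**Setting and notation.** Fix $p\in[1,\infty)$ and a norm $|\cdot|$ on $\mathbb R^d$, with dual norm $|\cdot|_*$. Let $\mathcal Y\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter at most $1$. The *scalar case* is $\mathcal Y=[0,1]$ with the absolute value. The data $(X_t,Y_t)_{t=1}^n$ are i.i.d. from an unknown law $P$ on $\mathcal X\times\mathcal Y$. Predictors are measurable maps $\mathcal X\to\mathcal Y$.

Until Section 6, the class $\mathcal F$ has at most $M$ members, where $M\ge2$, and $f_\star$ is a member with error $\varepsilon_*$. The symbol $\kappa_p$ denotes a constant that depends only on $p$ and may change between occurrences.

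**Achievable factors.** Learners may be randomized. A *proper* learner must output a member of $\mathcal F$, while an *improper* learner may output any predictor. We call $A$ *achievable for $M$ candidates* if the following holds for every $\mathcal X$, every class with $|\mathcal F|\le M$, and every $\delta\in(0,1)$. There are a learner and a sequence $r_n(\mathcal F,\delta)\to0$ such that, for every $P$ and $n$, inequality (1) holds with probability at least $1-\delta$.

**Noise level.** Let
$$
\sigma^2(x):=\sup_{|b|_*\le1}\mathbb E\bigl[\langle b,Y-\eta(x)\rangle^2\mid X=x\bigr]\le1 .
$$
For $p<2$, let $\bar\sigma$ be the norm of $\sigma$ in $L_{2p/(2-p)}(P_X)$. In the scalar case with $p=1$, $\bar\sigma^2$ is the average conditional variance.

**The two constants.** Unless stated otherwise, $\xi$ and $\xi_i$ denote finitely supported random vectors with mean zero. The *centering constant* $C_p$ is the smallest $C$ such that
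$$
\mathbb E|\xi|^p\le C^p\,\mathbb E|\xi+u|^p\qquad\text{for all }\xi\text{ and all }u\in\mathbb R^d. \tag{2}
$$
The *cycle constant* $K_{p,M}$ is the smallest $K$ such that
$$
\sum_{i\in\mathbb Z_m}\mathbb E|\xi_i+u_{i+1}|^p\le K^p\sum_{i\in\mathbb Z_m}\mathbb E|\xi_i+u_i|^p \tag{3}
$$
for all $m\le M$, all $\xi_i$ and all $u_i\in\mathbb R^d$. Allowing every finite $m$ defines $K_{p,\infty}=\sup_MK_{p,M}$. Both constants depend on the norm, which we omit from the notation.

Jensen's inequality gives $|u|^p\le\mathbb E|\xi+u|^p$. Combining it with Minkowski's inequality, and taking $u=0$ and $m=1$ for the lower bounds, we get
$$
1\le C_p\le2,\qquad 1\le K_{p,M}\le3 .
$$

## 3 Limitations of existing selection rules

### 3.1 Least squares

Li, Han and Jun (2026, Proposition 2) compare a spike with a flat predictor to show that least squares has no finite factor at $p=1$. The same example covers the other exponents.

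**Proposition 1 (Least squares has no finite factor).** *In the scalar case with $p\ne2$, least squares over $\mathcal F$ achieves no finite factor, even for two candidates.*

*Proof.* Let $Y=0$. Let one candidate be the indicator of a set of probability $t<1/4$, and let the other be the constant $a\sqrt t$. Their $L_p$ errors are $t^{1/p}$ and $a\sqrt t$, and their squared risks are $t$ and $a^2t$. Take $a=1/2$ if $p<2$ and $a=2$ if $p>2$. By the law of large numbers, least squares eventually selects the candidate with the smaller squared risk. The ratio of its $L_p$ error to that of the other candidate is $\frac12t^{-|1/p-1/2|}$, which diverges as $t\to0$. ∎

### 3.2 Pairwise tests and the triangle inequality

Minimum-distance methods place their output within about $2\varepsilon_*$ of any best candidate (Yatracos, 1985; Goldenshluger, 2009). The improper method of Bousquet, Kane and Moran (2019) reduces this distance to about $\varepsilon_*$. The triangle inequality then gives the factors $3$ and $2$.

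These distance bounds cannot be improved in any norm. If $\eta$ is the midpoint of two candidates, then both are optimal. Every proper output is at distance $2\varepsilon_*$ from one of them, and every output is at distance at least $\varepsilon_*$ from one of them. To obtain smaller factors, we bound the distance to $\eta$ directly.

## 4 Calibrated betting and sharp oracle inequalities

### 4.1 Population geometry

Write $C=C_p$, $K=K_{p,M}$ and $B=9^p$. Define the *comparison cost*
$$
c(u,v):=\sup_\xi\ \bigl\{\mathbb E|\xi+v|^p-K^p\,\mathbb E|\xi+u|^p\bigr\}.
$$
Here $u$ and $v$ stand for the differences between a forecast and two candidates, and $\xi$ stands for the part of $\eta$ that the forecast misses.

**Lemma 2 (Pointwise certificates).** *Let $2\le M\le\infty$.*

*(a) Every finite cycle of length $m\le M$ satisfies $\sum_{i\in\mathbb Z_m}c(u_i,u_{i+1})\le0$.*

*(b) For all $u,v$, we have $|v|^p-K^p|u|^p\le c(u,v)\le K^p|v|^p-|u|^p$.*

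*(c) There are vectors $\varphi_0(u)$ and $\varphi(u,v)$ such that, for all $z\in\mathbb R^d$,*
$$
|z|^p\le C^p|z+u|^p+\langle\varphi_0(u),z\rangle, \tag{4}
$$
$$
|z+v|^p\le K^p|z+u|^p+c(u,v)+\langle\varphi(u,v),z\rangle. \tag{5}
$$
*They satisfy $|\varphi_0(u)|_*\le B|u|^{p-1}$ and $|\varphi(u,v)|_*\le B\max\{|u|,|v|\}^{p-1}$.*

*Proof.* For (a), move all terms of (3) to the left and take the supremum over each $\xi_i$. For the lower bound in (b), take $\xi=0$. The upper bound follows because (a) gives $c(u,v)\le-c(v,u)$.

For (5), let $F(z)=|z+v|^p-K^p|z+u|^p$ and $\bar F(z)=\sup_\xi\mathbb EF(z+\xi)$. Then $\bar F\ge F$, and mixing laws shows that $\bar F$ is concave. It is finite everywhere, since
$$
\bar F(z)+F(-z)\le2\bar F(0)=2c(u,v).
$$
Hence $\bar F$ has a supergradient $\varphi(u,v)$ at $0$, which gives (5).

Suppose $s=\max\{|u|,|v|\}>0$. Choose $z$ with $|z|=s$ and $\langle\varphi,z\rangle=-s|\varphi|_*$. Then (5) and (b) give
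$$
s|\varphi|_*\le(6^p+3^p)s^p\le Bs^p.
$$
If $s=0$, then $F\le0$ and we take $\varphi=0$.

For (4), repeat the argument with $F(z)=|z|^p-C^p|z+u|^p$, for which (2) gives $\bar F(0)\le0$. ∎

We always take the supergradient of least Euclidean length, which makes these maps Borel.

To see how the lemma is used, let $g$ be a predictor and substitute $z=\eta-g$, $u=g-f$ and $v=g-h$. Taking expectations gives
$$
\varepsilon_p(g)^p\le C^p\varepsilon_p(f)^p+\mathbb E\langle\varphi_0(g-f),Y-g\rangle, \tag{6}
$$
$$
\varepsilon_p(h)^p\le K^p\varepsilon_p(f)^p+\mathbb E\,c(g-f,g-h)+\mathbb E\langle\varphi(g-f,g-h),Y-g\rangle. \tag{7}
$$
The extra terms are expectations of observable quantities. We will choose $g$ to control the inner products, and then choose $h$ to control the cost.

### 4.2 The algorithm

Let $T\subset\mathcal Y$ be a finite $(1/n)$-net. A *bet* is one of the following maps on $\mathcal X\times T$, indexed by $f,h\in\mathcal F$:
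$$
b_f(x,g)=\frac{\varphi_0(g-f(x))}{B},\qquad b_{f,h}(x,g)=\frac{\varphi(g-f(x),\,g-h(x))}{B}.
$$
There are at most $2M^2$ bets, each of dual norm at most $1$. The set of *stakes* is $\Gamma=\{2^{-1},\dots,2^{-k}\}$, where $k=\lceil\log_2(2n)\rceil$. Each pair of a bet $b$ and a stake $\gamma$ starts with wealth $W_0(b,\gamma)=1$.

**Calibration.** For $t=1,\dots,n$, perform three steps.

1. Form the weighted bet
$$
S_t(x,g)=\frac{\sum_{b,\gamma}W_{t-1}(b,\gamma)\,\gamma\,b(x,g)}{\sum_{b,\gamma}W_{t-1}(b,\gamma)}.
$$
2. For each $x$, let $\mu_t(\cdot\mid x)$ be a distribution on $T$ such that
$$
\max_{y\in\mathcal Y}\ \sum_{g\in T}\mu_t(g\mid x)\,\langle S_t(x,g),y-g\rangle\le\frac1n. \tag{8}
$$
3. Observe $(X_t,Y_t)$ and set
$$
W_t(b,\gamma)=W_{t-1}(b,\gamma)\Bigl(1+\gamma\sum_{g}\mu_t(g\mid X_t)\langle b(X_t,g),Y_t-g\rangle\Bigr).
$$

Step 2 is feasible. For each $y$, a point mass at the nearest net point makes the sum in (8) at most $1/(2n)$. The sum is affine in $\mu_t$ and in $y$, so the minimax theorem gives one distribution with this bound for all $y$. The remaining slack lets us take the first suitable element of a fixed finite grid of distributions. Thus $\mu_t$ is measurable, and it depends only on the first $t-1$ observations.

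**Outputs.** The improper output is
$$
\hat g(x)=\frac1n\sum_{t=1}^n\sum_{g\in T}\mu_t(g\mid x)\,g .
$$
For the proper output, define
$$
\hat c(f,h)=\frac1n\sum_{t=1}^n\sum_{g\in T}\mu_t(g\mid X_t)\,c\bigl(g-f(X_t),\,g-h(X_t)\bigr).
$$
Return the first $\hat h\in\mathcal F$ such that
$$
\hat c(f,\hat h)\le0\qquad\text{for every }f\in\mathcal F. \tag{9}
$$
Such a candidate exists. Otherwise, every $h$ has a predecessor $f$ with $\hat c(f,h)>0$. Following predecessors produces a cycle of length at most $M$ with positive total cost. This contradicts Lemma 2(a), applied to each pair $(t,g)$.

### 4.3 Main guarantee

For $\delta\in(0,1)$, let
$$
\alpha=\frac{\log(17M^4k^2/\delta)}{n},\qquad
r=\begin{cases}(\bar\sigma+\varepsilon_*^{\,1-p/2})\sqrt\alpha+\alpha^{1/p},&1\le p<2,\\[2pt] \alpha^{1/p},&p\ge2.\end{cases} \tag{10}
$$

**Theorem 3 (Sharp oracle inequalities).** *For every $P$, with probability at least $1-\delta$,*
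$$
\varepsilon_p(\hat g)\le C_p\,\varepsilon_*+\kappa_pr
\qquad\text{and}\qquad
\varepsilon_p(\hat h)\le K_{p,M}\,\varepsilon_*+\kappa_pr .
$$

The algorithm needs none of $P_X$, $\bar\sigma$, $\varepsilon_*$ and $\delta$. The constant $\kappa_p$ does not depend on the dimension or the norm.

The proof is in Appendix B. Condition (8) keeps the total wealth bounded, so every bet has a small expected gain relative to its second moment. The bounds on $\varphi_0$ and $\varphi$ then make the extra terms in (6) and (7) of order $r(\varepsilon_*+r)^{p-1}$. This is small enough to take $p$-th roots without changing the leading constant.

### 4.4 Consequences and values of the constants

**Distribution-free form.** If $\alpha\le1$, then $r\le3\alpha^{1/\max\{p,2\}}$. If $\alpha>1$, we use that every error is at most $1$. This gives the next corollary.

**Corollary 4 (Uniform achievability).** *Theorem 3 holds with $r$ replaced by $\alpha^{1/\max\{p,2\}}$. Hence, for $M$ candidates, $C_p$ is achievable improperly and $K_{p,M}$ is achievable properly.*

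**General norms.** The next two results are proved in Appendix C.

**Proposition 5 (Dependence on the norm).**

*(a) We have $K_{p,2}^p=\sup_{\xi,u}\mathbb E|\xi-u|^p/\mathbb E|\xi+u|^p$, and $K_{p,2}\ge2C_p-1$.*

*(b) If $p=2$ and the norm comes from an inner product, then $C_p=K_{p,\infty}=1$. Otherwise $1<C_p<K_{p,2}$.*

*(c) For inner-product norms and for the $\ell_p^d$ norm, the constants equal those of the scalar case.*

*(d) If $p=1$, then $C_1=2$ and $K_{1,M}=3$ for every norm. For the $\ell_1^d$ norm with $d\ge2$ and any $p$, we have $C_p\ge2-2/d$ and $K_{p,2}\ge3-4/d$.*

**Real responses.** The scalar centering constant is known (Franchetti, 1990; Móri, 2009). For $1<p<\infty$ and $q=p/(p-1)$,
$$
C_p=\max_{0\le t\le1}\bigl(t^{p-1}+(1-t)^{p-1}\bigr)^{1/p}\bigl(t^{q-1}+(1-t)^{q-1}\bigr)^{1/q}. \tag{11}
$$
The next theorem describes the cycle constant.

**Theorem 6 (The scalar proper factor).** *Consider the scalar case with $1<p<\infty$.*

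*(a) We have $K_{p,M}=K_{q,M}\le3^{|1-2/p|}$.*

*(b) $K_{p,\infty}^p$ is the smallest $A$ for which some $\lambda\in[1,A]$ satisfies*
$$
\mathbb E|\xi+v|^p-A\,\mathbb E|\xi+u|^p\le\lambda\,(|v|^p-|u|^p) \tag{12}
$$
*for all $u,v\in\mathbb R$ and all $\xi=\mathrm{Bernoulli}(t)-t$ with $t\in[0,1]$.*

*(c) If $p\ne2$, then $K_{p,2}<K_{p,\infty}$.*

*(d) If $p\in\{4/3,4\}$, then $C_p^4=1+2/\sqrt3$, $K_{p,2}^4=3+2\sqrt2$ and $K_{p,\infty}^4=6$.*

At $p=1$ and $p=2$, two candidates already determine the scalar proper factor. Part (c) shows that these are the only exponents with this property.

## 5 Optimality of the approximation factors

**Theorem 7 (Matching lower bounds).**

*(a) Let $0\le A<C_p$. There are a class of at most two predictors and a number $\Delta>0$ such that, for every $n$ and every learner, some $P$ satisfies*
$$
\mathbb P\bigl(\varepsilon_p(\hat f)>A\varepsilon_*+\Delta\bigr)\ge\frac14 .
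$$

*(b) Let $0\le A<K_{p,M}$, with $M$ finite. There are a class of at most $M$ predictors and a number $\Delta>0$ such that, for every $n$ and every proper learner, some $P$ satisfies*
$$
\mathbb P\bigl(\varepsilon_p(\hat f)>A\varepsilon_*+\Delta\bigr)\ge\frac1{2M}.
$$

The proof is in Appendix D. The class and $\Delta$ do not depend on $n$. If such an $A$ were achievable, we could choose $\delta<1/(2M)$ and then $n$ with $r_n(\mathcal F,\delta)\le\Delta$, contradicting the theorem. Together with Corollary 4, this answers the questions of Section 1.

**Corollary 8 (Exact factors).** *For every $p\in[1,\infty)$, every norm on $\mathbb R^d$ and every $M\ge2$, the smallest achievable factor is $C_p$ for improper learners and $K_{p,M}$ for proper learners. The smallest proper factor valid for all finite classes is $K_{p,\infty}$.*

**The remainder.** For $\log_2M\le n$, the order $(\log M/n)^{1/\max\{p,2\}}$ is necessary even when $\eta\in\mathcal F$. For $p\le2$, this follows from $\varepsilon_p\ge\varepsilon_1$ and the standard Assouad lower bound on $\lfloor\log_2M\rfloor$ equally likely inputs (Tsybakov, 2009, Chapter 2). For $p\ge2$, give each of $\lfloor\log_2M\rfloor$ inputs probability $1/(2n)$ and an arbitrary noiseless binary label. On average, at least half of these inputs are never observed. Corollary 4 therefore has the optimal order at fixed confidence whenever $M\ge\log n$.

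## 6 Beyond finite classes

Theorem 3 can be applied to an empirical cover without changing the factors.

**Theorem 9 (Classes of finite pseudo-dimension).** *In the scalar case, let $\mathcal F$ have pseudo-dimension $V<\infty$. Define $r'$ as in (10), with $\alpha$ replaced by*
$$
\beta=\frac{(V+1)\log(en)+\log(2/\delta)}{n}.
$$
*From $2n$ observations one can construct a predictor $\hat g$ and a candidate $\hat h\in\mathcal F$ such that, with probability at least $1-\delta$,*
$$
\varepsilon_p(\hat g)\le C_p\,\varepsilon_*+\kappa_pr',\qquad
\varepsilon_p(\hat h)\le K_{p,\infty}\,\varepsilon_*+\kappa_pr'.
$$

The proof is in Appendix E. At $p=1$, the infinite-class theorem of Li, Han and Jun (2026) also assumes that the sets $\{x:h(x)>f(x)\}$ form a VC class. Theorem 9 obtains the factor $3$ and a variance-adaptive remainder without that assumption.

## 7 Conclusion

We identified the optimal approximation factors for misspecified $L_p$ regression with the best constants in two moment inequalities. Centering determines the improper factor, and cyclic shifts of means determine the proper factor. One calibrated forecast yields both, with logarithmic dependence on the number of candidates.

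Three questions remain. Our algorithm searches a net of the response set, so it is inefficient in high dimension. Its remainder contains an additive $\log\log n$ term. Finally, a cycle of length $m$ in our lower bound forces failure with probability of order $1/m$. This settles the usual criterion, which covers all confidence levels, but leaves open the best proper factor at one fixed confidence level as $M\to\infty$.

## References

- Baraud, Y. and Maillard, G. (2025). Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Preprint.
- Bousquet, O., Braverman, M., Efremenko, K., Kol, G. and Moran, S. (2021). Statistically near-optimal hypothesis selection. *FOCS*.
- Bousquet, O., Kane, D. and Moran, S. (2019). The optimal approximation factor in density estimation. *COLT*.
- Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
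- Chan, S.-O., Diakonikolas, I., Servedio, R. and Sun, X. (2014). Near-optimal density estimation in near-linear time using variable-width histograms. *NeurIPS*.
- Durier, R. (1997). Optimal locations and inner products. *J. Math. Anal. Appl.*
- Foster, D. J., Rakhlin, A. and Sridharan, K. (2018). Online learning: sufficient statistics and the Burkholder method. *COLT*.
- Franchetti, C. (1990). The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. *Boll. Un. Mat. Ital.*
- Goldenshluger, A. (2009). A universal procedure for aggregating estimators. *Ann. Statist.*
- Gopalan, P., Hu, L., Kim, M., Reingold, O. and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. *ITCS*.
- Gopalan, P., Kalai, A., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors. *ITCS*.
- Gupta, V., Jung, C., Noarov, G., Pai, M. and Roth, A. (2022). Online multivalid learning: means, moments, and prediction intervals. *ITCS*.
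- Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- Hengartner, N. and Wegkamp, M. (2001). Estimation and selection procedures in regression: an $L_1$ approach. *Canad. J. Statist.*
- Li, Y., Han, H. and Jun, K.-S. (2026). Sign betting for misspecified regression: variance adaptivity and optimal approximation. arXiv:2610.20903.
- Móri, T. (2009). Sharp inequalities between centered moments. *J. Inequal. Pure Appl. Math.*
- Nemirovski, A. (2000). Topics in non-parametric statistics. *Saint-Flour Lecture Notes*.
- Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific J. Math.*
- Tsybakov, A. (2003). Optimal rates of aggregation. *COLT*.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
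- Vovk, V. and Shafer, G. (2005). Good randomized sequential probability forecasting is always possible. *J. R. Stat. Soc. B*.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*

# Appendix

## A Related work

**Closest prior work: selection under $L_1$ and $L_p$ risks.** Hengartner and Wegkamp (2001) and Baraud and Maillard (2025) study comparison-based selection in $L_1$ regression. Li, Han and Jun (2026) prove variance-adaptive random-design bounds for the estimator of Baraud and Maillard, and show that $3$ is the optimal proper factor. Their characterization is the scalar, proper, $p=1$ case of Corollary 8. Goldenshluger (2009) treats all $L_p$ risks by testing linear functionals built from pairs of candidates. For real responses, our proper factor is strictly below his constant $3$ at every $p\in(1,\infty)$.

**Density estimation.** In total variation, the optimal factors are $3$ for proper learners and $2$ for improper learners (Yatracos, 1985; Chan et al., 2014; Bousquet, Kane and Moran, 2019). Bousquet et al. (2021) attain $2$ with nearly optimal sample complexity. The lower bounds in this literature hide random perturbations on a large domain and use a collision argument. Appendix D uses the regression form of that argument from Li, Han and Jun (2026). Our additions are the cyclic arrangement of candidates and the choice of perturbations from (2) and (3).

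**Calibration and betting.** The randomized forecast in (8) is defensive forecasting (Vovk and Shafer, 2005), and the wealth update is that of Prod (Cesa-Bianchi, Mansour and Stoltz, 2007). Passing a family of residual tests is a form of multicalibration (Hébert-Johnson et al., 2018), for which Gupta et al. (2022) give an online-to-batch conversion. Omniprediction uses such tests to compete on losses observable from $(X,Y)$ (Gopalan et al., 2022, 2023). Differences of our losses are generally nonlinear in $\eta$, which is why factors above $1$ arise.

**Sharp inequalities.** Designing an algorithm from a pointwise certificate for a probabilistic inequality follows the Burkholder method in online learning (Foster, Rakhlin and Sridharan, 2018). The chain potential in Appendix C is Rockafellar's (1966) construction for cyclically monotone maps. Characterizations of inner-product spaces through minimizers of average distance, as used in Proposition 5(b), are classical; see Durier (1997).

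## B Proof of Theorem 3

Given the sample, define a law $Q$ for $(X,Y,G)$ as follows. Draw $t$ uniformly from $\{1,\dots,n\}$, draw a fresh pair $(X,Y)\sim P$, and draw $G\sim\mu_t(\cdot\mid X)$. Under $Q$, the variables $Y$ and $G$ are independent given $X$. Write $Q\zeta$ for expectation under $Q$, and $\|Z\|=(Q|Z|^p)^{1/p}$.

We use two kinds of functions from $\mathcal X\times\mathcal Y\times T$ to $[-1,1]$:

- the *gain* $\zeta^b(x,y,g)=\langle b(x,g),y-g\rangle$ of each bet $b$;
- the *cost* $\zeta^{f,h}(x,y,g)=c(g-f(x),g-h(x))/B$ of each pair $f,h\in\mathcal F$.

There are at most $3M^2$ such functions, and none depends on the sample.

### B.1 Concentration from bounded wealth

**Lemma 10.** *With probability at least $1-\delta$, the inequality*
$$
Q\zeta\le5\sqrt{\alpha\,Q\zeta^2}+4\alpha \tag{13}
$$
*holds for every gain and for every cost of the form $\zeta^{f,\hat h}$.*

*Proof.* For any gain or cost $\zeta$, let
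$$
\zeta_t=\sum_g\mu_t(g\mid X_t)\,\zeta(X_t,Y_t,g),\qquad W(\zeta,\gamma)=\prod_{t=1}^n(1+\gamma\zeta_t).
$$
By (8), the total wealth of the bets grows by a factor of at most $1+1/n$ in each round. All wealths are positive, so every gain satisfies $W(\zeta,\gamma)\le2eM^2k$. For $\zeta=\zeta^{f,\hat h}$, condition (9) gives $\sum_t\zeta_t\le0$, and hence $W(\zeta,\gamma)\le1$.

Let $\mathbb E_t$ denote expectation given the first $t-1$ observations. For $|a|\le1/2$, we have $(1+a)^{-1}\le1-a+2a^2$. Thus, for fixed $\zeta$ and $\gamma$,
$$
\mathbb E_t(1+\gamma\zeta_t)^{-1}\le\exp\bigl(-\gamma\,\mathbb E_t\zeta_t+2\gamma^2\,\mathbb E_t\zeta_t^2\bigr).
$$
By successive conditioning,
$$
\mathbb E\Bigl[W(\zeta,\gamma)^{-1}\exp\Bigl(\gamma\sum_t\mathbb E_t\zeta_t-2\gamma^2\sum_t\mathbb E_t\zeta_t^2\Bigr)\Bigr]\le1.
$$
We have $\sum_t\mathbb E_t\zeta_t=nQ\zeta$, and Jensen's inequality gives $\sum_t\mathbb E_t\zeta_t^2\le nQ\zeta^2$. Apply Markov's inequality and a union bound over all gains, all costs and all stakes. With probability at least $1-\delta$, all of them satisfy
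$$
n\gamma\,Q\zeta-2n\gamma^2Q\zeta^2\le\log W(\zeta,\gamma)+\log(3M^2k/\delta).
$$
For the functions named in the lemma, the right side is at most $n\alpha$, because $6e<17$. Hence $Q\zeta\le2\gamma\,Q\zeta^2+\alpha/\gamma$ for every $\gamma\in\Gamma$.

Let $\gamma_*=\min\{1/2,\sqrt{\alpha/(2Q\zeta^2)}\}$. Since $\alpha\ge1/n$ and $Q\zeta^2\le1$, we have $\gamma_*\ge1/(2n)$. Some stake therefore lies in $(\gamma_*/2,\gamma_*]$. That stake gives $Q\zeta\le3\sqrt{2\alpha\,Q\zeta^2}+4\alpha$, which implies (13). ∎

We work on this event from now on.

### B.2 Localization

Put
$$
D=\varepsilon_*+r,\qquad z=\eta(X)-G,\qquad u=G-f_\star(X),\qquad v=G-\hat h(X).
$$
We need three functions, each with an associated *size* $s\in[0,1]$:

- the gain of $b_{f_\star}$, with $s=|u|$;
- the gain of $b_{f_\star,\hat h}$, with $s=\max\{|u|,|v|\}$;
- the cost $\zeta^{f_\star,\hat h}$, with $s=\max\{|u|,|v|\}$.

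**Lemma 11.** *Let $\zeta$ be one of these functions, with size $s$. If $\theta\ge1$ and $\max\{\|s\|,\|z\|\}\le\theta D$, then*
$$
Q\zeta\le14\,\theta^{p/2}\,rD^{p-1}.
$$

*Proof.* For the cost, Lemma 2(b) gives $|\zeta|\le s^p\le1$, so $Q\zeta^2\le(\theta D)^p$.

For a gain, Lemma 2(c) gives $|b|_*\le s^{p-1}$. Write $Y-G=(Y-\eta(X))+z$ and condition on $(X,G)$. The cross term vanishes, and $s^{p-1}|z|\le1$. Therefore
$$
Q\zeta^2\le Q\bigl[s^{2p-2}\sigma^2\bigr]+Q\bigl[s^{p-1}|z|\bigr].
$$
By Hölder's inequality, the second term is at most $(\theta D)^p$.

Suppose $p\ge2$. Then $s^{2p-2}\sigma^2\le s^p$, so $Q\zeta^2\le2(\theta D)^p$ for all three functions. Since $\alpha=r^p$ and $r\le D$,
$$
\sqrt{\alpha\,Q\zeta^2}\le\sqrt2\,\theta^{p/2}r^{p/2}D^{p/2}\le2\theta^{p/2}rD^{p-1}.
$$

Suppose $p<2$. Hölder's inequality with exponents $p/(2p-2)$ and $p/(2-p)$ bounds the first term by $\bar\sigma^2(\theta D)^{2p-2}$. For $p=1$, this bound is immediate. Since $p-1\le p/2$, all three functions satisfy
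$$
\sqrt{\alpha\,Q\zeta^2}\le\theta^{p/2}D^{p-1}\sqrt\alpha\,\bigl(\bar\sigma+D^{1-p/2}\bigr)\le2\theta^{p/2}rD^{p-1}.
$$
The last step uses $D^{1-p/2}\le\varepsilon_*^{1-p/2}+r^{1-p/2}$, the bound $\sqrt\alpha\le r^{p/2}$, and (10).

In both cases $\alpha\le r^p\le rD^{p-1}$. Substituting into (13) proves the lemma. ∎

We also use an elementary inequality. For $A,\kappa\ge1$,
$$
(A\varepsilon_*)^p+\kappa rD^{p-1}\le(A\varepsilon_*+\kappa r)^p. \tag{14}
$$
It holds because $(A\varepsilon_*+\kappa r)^{p-1}$ is at least as large as both $(A\varepsilon_*)^{p-1}$ and $D^{p-1}$.

### B.3 The improper output

Let $\theta=1+\|z\|/D$. Since $\|z+u\|=\varepsilon_*$, both $\|z\|$ and $\|u\|$ are at most $\theta D$. Integrate (4) under $Q$. In the inner product we may replace $\eta(X)$ by $Y$, so Lemma 11 gives
$$
\|z\|^p\le(C\varepsilon_*)^p+14B\,\theta^{p/2}rD^{p-1}. \tag{15}
$$
The right side is at most $15B\,\theta^{p/2}D^p$. As $(15B)^{1/p}\le135$, we get $\theta\le1+135\sqrt\theta$. Hence $\theta\le\theta_0:=136^2$.

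Substituting this bound into (15) and applying (14) gives $\|z\|\le C\varepsilon_*+\kappa_pr$. Finally, $\hat g(X)$ is the conditional mean of $G$ given $X$ under $Q$. Jensen's inequality therefore gives $\varepsilon_p(\hat g)\le\|z\|$.

### B.4 The proper output

We have shown that $\|z\|,\|u\|\le\theta_0D$. Now let $s=\max\{|u|,|v|\}$ and $\theta=\max\{\theta_0,\|s\|/D\}$. By Lemma 2(b),
$$
s^p\le|u|^p+|v|^p\le4^p|u|^p+c(u,v).
$$
Integrating and applying Lemma 11 to the cost gives
$$
\theta^p\le(4\theta_0)^p+14B\,\theta^{p/2}.
$$
Thus $\theta\le4\theta_0+126\sqrt\theta$, so $\theta$ is bounded by an absolute constant.

Now integrate (5) under $Q$. We have $\|z+v\|=\varepsilon_p(\hat h)$ and $\|z+u\|=\varepsilon_*$. Applying Lemma 11 to the cost and to the gain of $b_{f_\star,\hat h}$ gives
$$
\varepsilon_p(\hat h)^p\le(K\varepsilon_*)^p+28B\,\theta^{p/2}rD^{p-1}.
$$
Inequality (14) completes the proof. ∎

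## C Proofs for the approximation constants

### C.1 Proof of Proposition 5

**(a)** Take $(\xi_0,u_0)=(\xi,u)$ and $(\xi_1,u_1)=(-\xi,-u)$ in (3). This shows that $K_{p,2}^p$ is at least the stated supremum.

Conversely, given a cycle of length two, let $W$ be an equal mixture of $\xi_0+u_0$ and $-(\xi_1+u_1)$. Then $2\mathbb EW=u_0-u_1$. Hence $W-2\mathbb EW$ is an equal mixture of $\xi_0+u_1$ and $-(\xi_1+u_0)$. Taking $u=\mathbb EW$ and $\xi=W-u$ gives the same ratio as the cycle. Cycles of length one have ratio $1$, which is also attained with $u=0$.

The inequality $2C_p\le1+K_{p,2}$ follows from $2\xi=(\xi+u)+(\xi-u)$ and Minkowski's inequality.

**(b)** For an inner-product norm, $\mathbb E|\xi+u|^2=\mathbb E|\xi|^2+|u|^2$. Both constants therefore equal $1$ at $p=2$.

Conversely, suppose $C_p=1$. The convex function $w\mapsto|w|^p$ has a gradient $J$ almost everywhere, and $J$ is odd and locally bounded. Let $\xi$ be uniform on $\{w,w',-w-w'\}$. By (2), the function $u\mapsto\mathbb E|\xi+u|^p$ is minimized at $0$. Hence
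$$
J(w+w')=J(w)+J(w')\qquad\text{for almost every }(w,w').
$$
Integrating in $w'$ against a smooth, even, compactly supported density shows that $J$ agrees almost everywhere with a continuous function. That function is additive, and hence linear. So $|w|^p$ is a quadratic form, which forces $p=2$ and an inner-product norm.

In every other case $C_p>1$, and (a) gives $K_{p,2}\ge2C_p-1>C_p$.

**(c)** Restricting to a line shows that the constants of any norm are at least the scalar ones. For the stated norms, $|w|^p=\int|\langle a,w\rangle|^p\,d\nu(a)$ for a finite measure $\nu$. It is a multiple of a Gaussian law in the inner-product case, and counting measure on the coordinate vectors for $\ell_p^d$. Integrating the scalar forms of (2) and (3) against $\nu$ gives the reverse inequalities.

**(d)** For $p=1$, work on a line and let $\xi+u$ be $\mathrm{Bernoulli}(t)/t$ with $t<1/2$, so that $u=1$. Then
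$$
\mathbb E|\xi+u|=1,\qquad\mathbb E|\xi|=2-2t,\qquad\mathbb E|\xi-u|=3-4t.
$$
Let $t\to0$ and use (a).

For $\ell_1^d$, let $\xi+u$ be a uniformly random coordinate vector. Then $|\xi+u|=1$, $|\xi|=2-2/d$ and $|\xi-u|=3-4/d$ surely. ∎

### C.2 Proof of Theorem 6

**(a)** On $L_p(\mathbb Z_m\times[0,1])$, define
$$
(R_mW)_i=W_i-\int W_i+\int W_{i+1}.
$$
Simple functions are dense, so $K_{p,M}=\sup_{m\le M}\|R_m\|_{p\to p}$. The adjoint of $R_m$ is its conjugate under the relabeling $i\mapsto-i$. This gives $K_{p,M}=K_{q,M}$.

On complex-valued functions, $R_m$ is an isometry of $L_2$ and has norm at most $3$ on $L_1$ and $L_\infty$. The Riesz–Thorin theorem gives the stated bound.

**(b)** Every finitely supported centered law on $\mathbb R$ is a mixture of centered laws on at most two points. By scaling, (12) for Bernoulli variables therefore implies (12) for all $\xi$. Summing around a cycle cancels the right side and gives $K_{p,\infty}^p\le A$.

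Conversely, take $A=K_{p,\infty}^p$, and let $c$ be the cost for $M=\infty$. Define
$$
\psi(v)=\sup\Bigl\{\sum_{i=0}^{m-1}c(u_i,u_{i+1}):\ m\ge1,\ u_0=0,\ u_m=v\Bigr\}.
$$
Close each chain into a cycle and apply Lemma 2(a) and (b). This gives
$$
|v|^p\le c(0,v)\le\psi(v)\le-c(v,0)\le A|v|^p.
$$
Extending a chain by one step gives $c(u,v)\le\psi(v)-\psi(u)$.

Finally, $c(tu,tv)=|t|^pc(u,v)$ for every real $t\ne0$. So $\psi(v)=\lambda|v|^p$ with $\lambda=\psi(1)\in[1,A]$. This proves (12), in the form
$$
c(u,v)\le\lambda(|v|^p-|u|^p). \tag{16}
$$

**(c)** Let $A=K_{p,2}^p$, which exceeds $1$ by Proposition 5(b). By Proposition 5(a) and density, $A$ is the supremum of $\mathbb E|W-2\mathbb EW|^p/\mathbb E|W|^p$ over nonzero $W\in L_p$.

*Step 1: the supremum is attained.* Take a maximizing sequence with $\mathbb E|W_j|^p=1$. Along a subsequence, $W_j$ converges in law to some $W$, and Fatou's lemma gives $\mathbb E|W|^p\le1$. Since $p>1$, the sequence is uniformly integrable, so $\mathbb EW_j\to\mathbb EW$.

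For $|a|\le1$, we have $\bigl||w-2a|^p-|w|^p\bigr|\le\kappa_p(1+|w|^{p-1})$. The variables $|W_j-2\mathbb EW_j|^p-|W_j|^p$ are thus uniformly integrable as well. Passing to the limit gives
$$
\mathbb E|W-2\mathbb EW|^p-\mathbb E|W|^p=A-1\ge(A-1)\,\mathbb E|W|^p.
$$
So $\mathbb EW\ne0$, and $W$ attains the supremum. Rescale it to $W=\xi-1$, where $\xi\in L_p$ is centered but need not be finitely supported. Then
$$
\mathbb EF(\xi)=0,\qquad\text{where } F(z):=|z+1|^p-A|z-1|^p.
$$

*Step 2: first-order conditions.* Suppose that $K_{p,\infty}^p=A$, and let $\lambda\in[1,A]$ satisfy (16). Write $J(w)=\operatorname{sign}(w)|w|^{p-1}$. Integrating (5) with $u=-1$ and using (16) gives
$$
\mathbb E|\xi+v|^p-A\,\mathbb E|\xi-1|^p\le\lambda(|v|^p-1)\qquad\text{for all }v.
$$
Equality holds at $v=1$. Differentiating there gives
$$
\mathbb EJ(1+\xi)=\lambda. \tag{17}
$$

By (5) and (16) with $(u,v)=(-1,1)$, there is a real number $\varphi$ with $F(z)\le\varphi z$ for all $z$. Since $\mathbb EF(\xi)=\mathbb E\xi=0$, the variable $\xi$ lies almost surely in the contact set $\{z:F(z)=\varphi z\}$. At a contact point we also have $F'(z)=\varphi$. These two equations read
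$$
(1+z)J(1+z)-(1-z)\,AJ(1-z)=\varphi z,\qquad J(1+z)+AJ(1-z)=\frac\varphi p .
$$
Solving them gives
$$
J(1+z)=\frac{\varphi}{2p}\bigl(1+(p-1)z\bigr),\qquad AJ(1-z)=\frac{\varphi}{2p}\bigl(1-(p-1)z\bigr). \tag{18}
$$
Taking expectations in the first identity and using (17) shows that $\varphi/(2p)=\lambda$.

*Step 3: contradiction.* Since $F(0)=1-A<0$, zero is not a contact point. As $\xi$ is centered, there are contact points of both signs.

If $p<2$, take a contact point $z>0$. By (18) and Bernoulli's inequality,
$$
\lambda=\frac{(1+z)^{p-1}}{1+(p-1)z}<1.
$$
If $p>2$, take a contact point $z<0$. Then
$$
\frac\lambda A=\frac{(1+|z|)^{p-1}}{1+(p-1)|z|}>1.
$$
Either conclusion contradicts $\lambda\in[1,A]$.

**(d)** By (a) and (11), it suffices to treat $p=4$. In (11), substitute $t=x^3/(1+x^3)$ and then $y=x+1/x-1\ge1$. This gives
$$
C_4^4=\max_{y\ge1}\Bigl(1+\frac3y-\frac3{y^3}\Bigr)=1+\frac2{\sqrt3}.
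$$

For the cycle constants, the case $\xi=0$ is immediate in each upper bound below, so normalize $\mathbb E\xi^2=1$. Put $a=\mathbb E\xi^3$ and $\tau=\mathbb E(\xi^2-a\xi-1)^2\ge0$. Then
$$
\mathbb E(\xi+w)^4=1+a^2+\tau+4aw+6w^2+w^4.
$$
Every real $a$ occurs with $\tau=0$, for the centered law on the two roots of $z^2-az-1$.

For two candidates, note that
$$
1+a^2+\tau+6w^2+w^4\ge a^2+8w^2\ge4\sqrt2\,|aw|,
$$
with equality at $w=1$, $a=2\sqrt2$ and $\tau=0$. Proposition 5(a) gives $K_{4,2}^4=(\sqrt2+1)/(\sqrt2-1)=3+2\sqrt2$.

For arbitrary cycles, direct expansion gives
$$
6\,\mathbb E(\xi+u)^4-\mathbb E(\xi+v)^4+6(v^4-u^4)=5\tau+4(a+3u)^2+(a-2v)^2+5(v^2-1)^2.
$$
The right side is nonnegative, so (12) holds with $A=\lambda=6$.

Conversely, apply (12) with $\tau=0$, $a=2$, $u=-2/3$ and $v=1$. Since $\lambda\le A$,
$$
20\le A\bigl(\tfrac73+u^4\bigr)+\lambda(1-u^4)\le\tfrac{10}3A.
$$
Thus $A\ge6$, and $K_{4,\infty}^4=6$. ∎

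## D Proof of Theorem 7

**Label distributions.** Fix a $d$-dimensional simplex inside $\mathcal Y$, with barycenter $o$. For $y$ in the simplex, let $L_y$ be the law on its vertices given by the barycentric coordinates of $y$. This law has mean $y$ and is an affine function of $y$.

Inequalities (2) and (3) are homogeneous. We may therefore rescale any configuration that violates them so that all the points $o\pm\xi_i$ and $o\pm u_i$ lie in the simplex.

**Random experiments.** Let $\mathcal X=\mathbb Z_m\times\mathbb N$. Given centered vectors $(\xi_i')_{i\in\mathbb Z_m}$ and an integer $N$, consider the following experiment.

1. For all $(i,\ell)\in\mathbb Z_m\times[N]$, draw $\eta(i,\ell)$ independently from the law of $o+\xi_i'$.
2. Let $P_\eta$ be the law under which $X$ is uniform on $\mathbb Z_m\times[N]$ and $Y\mid X\sim L_{\eta(X)}$.
3. Give the learner $n$ i.i.d. observations from $P_\eta$.

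We use two facts about this experiment.

First, if the observed inputs are distinct, then after averaging over $\eta$ the labels are independent with law $\mathbb EL_{o+\xi_i'}=L_o$. The probability of a repeated input is at most $n^2/N$. So the sample is within total variation $n^2/N$ of a *reference sample*, in which the labels are i.i.d. from $L_o$ and independent of the inputs. The reference law does not depend on $(\xi_i')$.

Second, for a fixed predictor $g$, define
$$
\Lambda(g)=\frac1{mN}\sum_{i,\ell}\mathbb E\,|o+\xi_i'-g(i,\ell)|^p .
$$
Condition on the sample and on the learner's internal randomness. The values of $\eta$ at unobserved inputs remain independent, with their original laws. Each input contributes a term in $[0,1]$ to the average that defines $\varepsilon_p(\hat f)^p$. By Chebyshev's inequality, with probability at least $1-N^{-1/2}$,
$$
\bigl|\varepsilon_p(\hat f)^p-\Lambda(\hat f)\bigr|\le\tau_N:=\frac nN+N^{-1/4}. \tag{19}
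$$
The same bound holds for any fixed predictor.

**The hard families.** For each part of the theorem, we construct a finite set $S$ of experiments, a class $\{f_s:s\in S\}$, and numbers $a,b$ with $b>Aa$. Write $\Lambda_s$ for the functional $\Lambda$ of experiment $s$. For every $N$, the construction will satisfy
$$
\Lambda_s(f_s)=a^p\ \text{ for all }s,\qquad\max_{s\in S}\Lambda_s(g)\ge b^p\ \text{ for every permitted output }g. \tag{20}
$$

For part (a), since $A<C_p$, we can choose $\xi$ and $u$ with
$$
b^p:=\mathbb E|\xi|^p>A^pa^p,\qquad\text{where } a^p:=\mathbb E|\xi+u|^p.
$$
Take $m=1$ and $S=\{-1,+1\}$. Experiment $s$ uses $\xi'=s\xi$, and $f_s$ is the constant $o-su$. The first condition in (20) is immediate. The second follows from $|\xi+w|^p+|\xi-w|^p\ge2|\xi|^p$, applied with $w=o-g(i,\ell)$.

For part (b), since $A<K_{p,M}$, we can choose a cycle of length $m\le M$ with
$$
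b^p:=\frac1m\sum_i\mathbb E|\xi_i+u_{i+1}|^p>A^pa^p,\qquad\text{where } a^p:=\frac1m\sum_i\mathbb E|\xi_i+u_i|^p.
$$
Take $S=\mathbb Z_m$. Experiment $s$ uses $\xi_i'=\xi_{i+s}$, and $f_s(i,\ell)=o-u_{i+s}$. Then $\Lambda_s(f_s)=a^p$ and $\Lambda_s(f_{s+1})=b^p$. Every proper output equals $f_{s+1}$ for some $s$, so (20) holds.

**Conclusion.** Set $\Delta=(b-Aa)/2$. Neither $\Delta$ nor the class depends on $n$ or $N$.

Fix $n$ and a learner. By (20), there is an $s$ for which the event $\{\Lambda_s(\hat f)\ge b^p\}$ has probability at least $1/|S|$ under the reference sample. Transfer this event to experiment $s$, and apply (19) to $\hat f$ and to $f_s$. With probability at least $1/|S|-n^2/N-2N^{-1/2}$,
$$
\varepsilon_p(\hat f)^p\ge b^p-\tau_N\qquad\text{and}\qquad\varepsilon_*^p\le a^p+\tau_N.
$$
For large $N$, this probability is at least $1/(2|S|)$, and the two inequalities imply $\varepsilon_p(\hat f)>A\varepsilon_*+\Delta$.

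This probability is an average over finitely many realizations of $\eta$. Some fixed $P_\eta$ therefore has failure probability at least $1/(2|S|)$. Since $|S|=2$ in part (a) and $|S|\le M$ in part (b), both claims follow. ∎

## E Proof of Theorem 9

We adopt the usual measurability conventions of empirical process theory and use two known results. Below, $\kappa$ denotes absolute constants and $\mathcal N$ denotes covering numbers with centers in the class.

First, a $[0,1]$-valued class of pseudo-dimension $V$ satisfies
$$
\log\mathcal N(\rho,\mathcal F,L_2(\nu))\le\kappa(V+1)\log(e/\rho)
$$
for every probability law $\nu$ and every $\rho\in(0,1]$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

Second, we use the uniform Bernstein inequality of Li, Han and Jun (2026). Let $\mathcal G$ be a $[-1,1]$-valued class with $\log\mathcal N(\rho,\mathcal G,L_2(\nu))\le w\log(a/\rho)$ for all $\nu$ and all $\rho\in(0,1]$, where $w\ge1$ and $a\ge e$. Then, with probability at least $1-\delta'$, every $g\in\mathcal G$ satisfies
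$$
|(P_n-P)g|\le33\bigl(\sqrt{\beta'\,Pg^2}+\beta'\bigr),\qquad\beta'=\frac{w\log(an)+\log(2/\delta')}{n}.
$$

Let $P_n$ be the empirical law of the first $n$ covariates, and take $\mathcal G=\{|f-h|:f,h\in\mathcal F\}$. Its covering number at radius $\rho$ is at most the square of that of $\mathcal F$ at radius $\rho/2$. Also $Pg^2\le Pg$ on $\mathcal G$. Hence, with probability at least $1-\delta/2$,
$$
P|f-h|\le2P_n|f-h|+\kappa\beta\qquad\text{for all }f,h\in\mathcal F.
$$

Let $\mathcal F_0\subseteq\mathcal F$ be a $(1/n)$-cover in $L_2(P_n)$ with $\log|\mathcal F_0|\le\kappa(V+1)\log(en)$. On the event above, every $f\in\mathcal F$ has some $h\in\mathcal F_0$ with
$$
P|f-h|^p\le P|f-h|\le\kappa\beta.
$$
The best error in $\mathcal F_0$ is therefore at most $\varepsilon_*+(\kappa\beta)^{1/p}$.

Condition on the first half of the data. Apply Theorem 3 to $\mathcal F_0$ on the second half, with $M=\max\{2,|\mathcal F_0|\}$ and failure probability $\delta/2$. In this application $\alpha\le\kappa\beta$. For $p<2$, we also have
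$$
\bigl(\varepsilon_*+(\kappa\beta)^{1/p}\bigr)^{1-p/2}\sqrt\beta\le\varepsilon_*^{1-p/2}\sqrt\beta+\kappa_p\beta^{1/p}.
$$
So the remainder in Theorem 3 is at most $\kappa_pr'$. Since $K_{p,M}\le K_{p,\infty}\le3$ and $C_p\le2$, both inequalities follow. ∎
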